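\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vX}{\bm{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\title{Overcomplete Tensor Recovery from Contractions:\\ Four Contractions Reach Rank $4n/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contraction of a third order tensor is a weighted sum of parallel slices. Shah, Rao and Tang showed that two contractions in each of two modes determine a generic $n\times n\times n$ tensor of rank $r\le n$. We ask how large a rank a given set of contractions determines, and how this depends on their division among the modes. The same four contractions turn out to determine a generic tensor and its decomposition if and only if $r\le(4n-2)/3$, and a linear algebraic algorithm recovers it for $r\le 6n/5$. No other division of four contractions gets past rank $n$. With $k_1\le k_2\le k_3$ contractions in the three modes, $m$ in total, the threshold is $\min\{m/3,\,k_1+k_2\}\,n-O(m^2)$. There are exactly three exceptions, $(0,1,1)$, $(1,1,1)$ and $(1,1,2)$, whose thresholds we also determine.
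\end{abstract}

\section{Introduction}

Tensor data are often acquired a slice at a time: a frame of a video, a section of a scan, or all the ratings given in one context. Shah, Rao and Tang \cite{SRT} built a recovery method for low rank tensors around weighted sums of slices, called \emph{contractions}. They reconstruct two contractions in mode 1 and two in mode 3 from separable measurements, and run Leurgans' algorithm \cite{LRA} on each pair. This needs the rank $r$ to be at most the dimension $n$, and they leave larger ranks open.

Each pair of contractions is an $n\times n\times2$ tensor, which has infinitely many decompositions once $r>n$. It may therefore seem that larger ranks require more contractions. But the two pairs share a factor matrix, and together they might determine what neither does alone. This leads to our question. \emph{Given $k_i$ contractions in mode $i$, up to what rank is a generic tensor determined?} Call $k=(k_1,k_2,k_3)$ a \emph{design}, put $m=k_1+k_2+k_3$, and write $R_n(k)$ for this rank. Our results are as follows.

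\begin{itemize}
\item \textbf{Exact threshold for four contractions:} $R_n(2,0,2)=\lfloor(4n-2)/3\rfloor$ for all $n\ge2$ (Theorem~\ref{thm:four}).
\item \textbf{Efficient recovery beyond the dimension:} For $n\le r\le 6n/5$, the same four matrices yield the tensor after $O(n^3)$ arithmetic operations and one eigendecomposition (Theorem~\ref{thm:alg}).
\item \textbf{Dependence on the modes:} The design $(1,1,2)$ observes as many entries to first order, yet $R_n(1,1,2)=n$. Also $R_n(0,1,1)=R_n(1,1,1)=1$ (Theorem~\ref{thm:exc}). We call these three designs and their permutations \emph{exceptional}.
\item \textbf{All other designs:} For every other design, sorted so that $k_1\le k_2\le k_3<n$,
\[
\rho\,(n-3m-6)\le R_n(k)\le\rho\,n,\qquad \rho=\min\{m/3,\ k_1+k_2\}
\]
(Theorem~\ref{thm:all}). This is asymptotically sharp whenever $m=o(n)$.
\end{itemize}

\subsection{Related Work and Key Differences}

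The closest work is that of Kanatsoulis, Fu, Sidiropoulos and Ak\c{c}akaya \cite{KFSA} on slab sampling. They decompose the subtensor formed by the slices of one mode and solve a linear system for the remaining factor. Their bound improves with better uniqueness theorems for that subtensor, but a parameter count stops this route at $k_3n/2$. It can thus reach $\rho n$ only when $k_3\ge2(k_1+k_2)$. For $k_1=k_2=k_3\ge2$ our threshold is twice its limit. The slice-based algorithms of Haselby et al.\ \cite{HIKW} assume $r\le n$.

S{\o}rensen and De Lathauwer \cite{SD} showed that coupled decompositions can be unique when none of their members is; see also \cite{BUBA}. Their conditions are deterministic, whereas ours are generic. We know of no result in that literature that reaches rank $(1+\epsilon)n$ from two pairs of $n\times n$ matrices.

Using a commutator of slices goes back to Strassen \cite{Str}. Koiran \cite{Koi} turned it into an algorithm for four \emph{parallel} slices and $r\le4n/3$. Recovering the third factor then takes at least two more contractions, six in all. Kothari, Moitra and Wein \cite{KMW} reach $(2-\epsilon)n$ with more parallel slices. Our commutator couples two different modes.

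Our problem concerns secant varieties of a projected Segre variety. The general nondefectivity theorem of \cite{BC} assumes an irreducible representation, which we lack, and its error term would be about $3n$. We specialize and split in the manner of Abo, Ottaviani and Peterson \cite{AOP}. We pass from finiteness to uniqueness by a theorem of Massarenti and Mella \cite{MM}, or by holding back some data, as in matrix completion \cite{PBN}. The reduction to labelled graphs by a Fourier transform is familiar from symmetric rigidity \cite{ST}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Design}&\textbf{Rank up to}&\textbf{Key Features}\\ \hline
\cite{SRT}&$(2,0,2)$&$n$&efficient\\
\cite{Koi} and a linear solve&$(0,2,4)$&$4n/3$&efficient\\
\cite{KFSA}&$(0,k_2,k_3)$&$\min\{k_3/4,k_2\}\,n$&sufficient condition\\
Theorem~\ref{thm:alg}&$(2,0,2)$&$6n/5$&efficient\\
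Theorem~\ref{thm:four}&$(2,0,2)$&$\lfloor(4n-2)/3\rfloor$&exact\\
Theorem~\ref{thm:all}&not exceptional&$\rho n-O(m^2)$&matching upper bound\\ \hline
\end{tabular}
\caption{Ranks determined by contractions.}
\end{table}

Section~\ref{sec:basic} sets up the problem and treats the exceptional designs. Section~\ref{sec:four} is devoted to four contractions and Section~\ref{sec:general} to general designs. Section~\ref{sec:concl} lists open questions.

\section{Approach and Basic Results}\label{sec:basic}

We work over $\C$, with $n\ge2$, and write
\[
\vX=\sum_{l=1}^r u_l\otimes v_l\otimes w_l .
\]
The $n\times r$ factor matrices are $U,V,W$, also written $U_1,U_2,U_3$. A property is \emph{generic} if it holds outside a proper algebraic subset. Annihilators are taken with respect to the bilinear form $p^Tq$, and $\delta_l$ is a standard basis vector.

\subsection{Recoverability and Rigidity}

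The weight vectors of the $k_i$ contractions in mode $i$ are fixed and linearly independent. After a change of basis, the contractions are the first $k_i$ slices. We thus observe the entries $\vX_\Omega$, where
\[
\Omega=\{(a,b,c): a\le k_1\text{ or }b\le k_2\text{ or }c\le k_3\}.
\]

\begin{definition}
Rank $r$ is \emph{recoverable} if, for generic $U,V,W$, any $r$ tensors of rank at most one whose sum agrees with $\vX$ on $\Omega$ are the terms $u_l\otimes v_l\otimes w_l$ in some order. The largest recoverable rank is $R_n(k)$.
\end{definition}

All smaller ranks are then recoverable, since an ambiguity survives the addition of a term.

\begin{definition}
A direction $(\dot U,\dot V,\dot W)$ is \emph{trivial} if $(\dot u_l,\dot v_l,\dot w_l)=(\alpha_lu_l,\beta_lv_l,\gamma_lw_l)$ with $\alpha_l+\beta_l+\gamma_l=0$ for all $l$. Rank $r$ is \emph{rigid} if, at some point with nonzero columns, the differential of $(U,V,W)\mapsto\vX_\Omega$ kills only trivial directions. The same then holds generically.
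\end{definition}

We use two standard facts. The generic fiber of a polynomial map has the dimension of the generic kernel of its differential, so recoverable ranks are rigid. And if a map from an irreducible variety is generically finite, then all preimages of a generic image point avoid any prescribed proper closed subset. We abbreviate this to ``all solutions are generic''.

\begin{lemma}\label{lem:gp}
Let an irreducible variety $Y$ span $\C^d$, and let $T$ be a subspace. Then $t\le d-\dim T$ generic points of $Y$ are linearly independent modulo $T$.
\end{lemma}
\begin{proof}
Choose the points one at a time; no proper subspace contains $Y$.
\end{proof}

\begin{lemma}\label{lem:count}
If $r$ is rigid, then $r(3n-2)\le|\Omega|$. If also $n>k_3$, then $r\le(k_1+k_2)n$.
\end{lemma}
\begin{proof}
The differential has rank $r(3n-2)$. It is also injective on directions supported on the last row of $W$. If $n>k_3$, these affect at most $(k_1+k_2)n$ observed entries.
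\end{proof}

\begin{lemma}\label{lem:mm}
If at least two $k_i$ are positive and $r+1$ is rigid, then $r$ is recoverable.
\end{lemma}
\begin{proof}
Theorem 1.5 of \cite{MM} states the following. Let $X$ be an irreducible nondegenerate projective variety of dimension $d$ with generically finite Gauss map, whose $(r+1)$-th secant variety has dimension $(r+1)d+r$. Then a general point of the $r$-th secant variety lies on a unique $(r-1)$-plane spanned by $r$ points of $X$.

Let $X$ be the projective closure of $\{(u\otimes v\otimes w)_\Omega\}$. The affine tangent space at a generic point projects onto an observed slice, say in mode 3, as $u\otimes\C^n+\C^n\otimes v$. This determines $u$ and $v$ up to scale, and a slice in another mode determines $w$. So the Gauss map is generically injective. Rigidity gives the dimension hypothesis, with $d=3n-3$.

Since $r\le\operatorname{codim}X$, the trisecant lemma \cite[Proposition 2.6]{CC} says that the span of $r$ general points of $X$ contains no other point of $X$. All solutions are generic, so they have the same terms on $\Omega$. Two nonzero slices in different modes determine a rank one tensor.
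\end{proof}

\subsection{The Exceptional Designs}

\begin{theorem}\label{thm:exc}
$R_n(0,1,1)=R_n(1,1,1)=1$ and $R_n(1,1,2)=n$.
\end{theorem}
\begin{proof}
Rank one is recoverable from slices in two modes. For $r=n$, two mode-3 slices determine $U$ and $V$ up to scaling and order by Leurgans' uniqueness theorem \cite{LRA}. A mode-2 slice then gives $W$.

It remains to show that rigidity fails for $(1,1,1)$ at $r=2$ and for $(1,1,2)$ at $r=n+1$. Scale the first rows of $U$ and $V$ to $\one^T$. The data are $VW^T$, $UW^T$ and $UD_eV^T$ for $e\le k_3$, where the diagonal matrix $D_e$ carries row $e$ of $W$. Put $E_1=0$. In the second case put $E_2=\nu\nu^T$ with $0\ne\nu\in\ker U$. Then $UE_e=0$ and $E_e\one=0$.

Choose the off-diagonal entries of an $r\times r$ matrix $\Gamma$ so that $\Gamma D_e+D_e\Gamma^T$ agrees with $E_e$ off the diagonal. For each pair $a<b$ this is a system of $k_3$ independent equations in $\Gamma_{ab},\Gamma_{ba}$. In both cases there is a solution with $\Gamma\neq0$. Choose the diagonal so that $\one^T\Gamma=0$, and set
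\[
\dot U=U\Gamma,\qquad \dot V=V\Gamma,\qquad \dot W=-W\Gamma^T .
\]
The first rows of $U,V$ and the matrices $VW^T,UW^T$ have derivative zero. Since $\dot D_e\one=-\Gamma D_e\one$, the matrix $\Gamma D_e+\dot D_e+D_e\Gamma^T$ kills $\one$. It agrees with $E_e$ off the diagonal, so it equals $E_e$. Hence $UD_eV^T$ has derivative $UE_eV^T=0$.

If this direction were trivial, its first rows would force $U\Gamma=V\Gamma=0$. That is impossible, because $U$ stacked on $V$ has rank $\min\{r,2n-1\}=r$.
\end{proof}

\begin{remark}
All our upper bounds come from a failure of rigidity. They therefore hold over $\mathbb R$ too, by the constant rank theorem, and the lower bounds restrict to generic real factors. For $n\ge4$ and $r\le n^3/(3n-2)$, a generic rank $r$ tensor has finitely many decompositions \cite{Lic}. In that range a failure of rigidity means that infinitely many different \emph{tensors} fit the data.
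\end{remark}

\subsection{High Level Approach}

For four contractions, each pair reveals an $n$-dimensional part of an $r$-dimensional space, and the two full spaces determine the tensor. We first find these spaces with a commutator, and then show that the data determine them up to the parameter count. For general designs we test rigidity at a block diagonal point. The interaction between two blocks is a linear system whose size does not depend on $n$. This system is additive in the design, which leaves six cases to check by hand.

\section{Recovery Results: Four Contractions}\label{sec:four}

\subsection{Reduction to Two Subspaces}

Take $k=(2,0,2)$ and $r=n+s$ with $s\ge0$ and $r\ge4s+1$. Scale the first rows of $U$ and $W$ to $\one^T$. Let $x$ be the second row of $W$ and $y$ that of $U$, with diagonal matrices $D_x,D_y$. The four contractions are
\begin{equation}\label{eq:data}
A_0=UV^T,\quad A_1=UD_xV^T,\qquad B_0=WV^T,\quad B_1=WD_yV^T .
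\end{equation}
In the \emph{relaxed model}, $U,V,W,x,y$ in \eqref{eq:data} are unrelated.

\begin{lemma}\label{lem:transfer}
Let a property hold generically in the relaxed model. Suppose it is invariant under $(U,V,W)\mapsto(gU\Lambda,V\Lambda^{-1},hW\Lambda)$ for invertible $g,h$ and invertible diagonal $\Lambda$. Then it holds for the parameters of a generic tensor.
\end{lemma}
\begin{proof}
Take generic relaxed parameters, and let $\mu_t,\mu'_t\in\C^s$ be the rows of basis matrices of $\ker U$ and $\ker W$. By Lemma~\ref{lem:gp}, any $4s$ of the $r$ vectors $(\mu_t,y_t\mu_t,\mu_t',x_t\mu_t')$ are independent. In particular,
\begin{equation}\label{eq:direct}
\ker U+D_y\ker U+\ker W+D_x\ker W\quad\text{is a direct sum.}
\end{equation}
As $r>4s$, these vectors satisfy a relation $\ell\in\C^r$ with no zero coefficient. The row space of $U$ contains $\ell$ and $D_y\ell$, and that of $W$ contains $\ell$ and $D_x\ell$. With $\Lambda=\operatorname{diag}(\ell)^{-1}$ and suitable $g,h$ we reach the parameters of a tensor. The orbits of tensor parameters are therefore dense. The closure of the set where the property fails is proper and invariant, so it cannot contain all tensor parameters.
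\end{proof}

From now on the parameters are generic in the relaxed model. Put $N=\ker V$, of dimension $s$.

\begin{lemma}\label{lem:indep}
Let $g_1,\dots,g_p$ be linearly independent rational functions of two variables, and let $T\subseteq\{1,\dots,r\}$ have $|T|\ge ps$. The $g_i$ may depend on the $(x_t,y_t)$ with $t\notin T$. If $\nu_i\in N$ and $\sum_ig_i(x_t,y_t)\nu_i(t)=0$ for all $t\in T$, then every $\nu_i$ is zero.
\end{lemma}
\begin{proof}
Let $\eta_t$ be the rows of a generic $r\times s$ matrix with column space $N$. The system has rows $(g_i(x_t,y_t))_i\otimes\eta_t$, which span $\C^{ps}$ by Lemma~\ref{lem:gp}.
\end{proof}

Define the subspaces
\[
\cF=\{(Vq,VD_xq):q\in\C^r\},\qquad \cG=\{(Vq,VD_yq):q\in\C^r\}
\]
of $\C^{2n}$. Both have dimension $r$, by Lemma~\ref{lem:gp}. Let $\mathcal H$ be the space of quadruples $(h_{00},h_{10},h_{01},h_{11})$ with
\begin{equation}\label{eq:H}
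(h_{00},h_{10}),\ (h_{01},h_{11})\in\cF,\qquad (h_{00},h_{01}),\ (h_{10},h_{11})\in\cG .
\end{equation}

\begin{algorithm}[ht]
\caption{Recovery via a commutator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A_0,A_1,B_0,B_1$.
\STATE Compute $M_x=A_0^{-1}A_1$, $M_y=B_0^{-1}B_1$ and $\cK=\ker(M_xM_y-M_yM_x)$.
\STATE Set $\cF=\{(M_xp,-p):p\in\cK+M_y\cK\}^\perp$ and $\cG=\{(M_yp,-p):p\in\cK+M_x\cK\}^\perp$.
\STATE Compute a basis matrix of the space \eqref{eq:H}, with row blocks $H_{00},H_{10},H_{01},H_{11}$.
\STATE Compute the eigenpairs $(x_l,z_l)$ of $\binom{H_{00}}{H_{01}}^{\dagger}\binom{H_{10}}{H_{11}}$. Set $v_l=H_{00}z_l$, and find $y_l$ from $H_{01}z_l=y_lv_l$.
\STATE Solve the linear equations \eqref{eq:data} for $U$ and $W$.
\STATE \textbf{Output:} $\sum_l u_l\otimes v_l\otimes w_l/w_l(1)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:spans}
Given the true $\cF$ and $\cG$, steps 4--6 of Algorithm~\ref{alg} return $(U,V,W,x,y)$ up to the order of the columns and the scaling $(U\Lambda,V\Lambda^{-1},W\Lambda)$.
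\end{lemma}
\begin{proof}
We claim that $\mathcal H=\{(Vq,VD_xq,VD_yq,VD_xD_yq)\}$. These quadruples satisfy \eqref{eq:H}. Given any $h\in\mathcal H$, subtract one of them to make $h_{00}=h_{10}=0$. Then
\[
h_{01}=Vq=VD_y\nu_1,\qquad h_{11}=VD_xq=VD_y\nu_2
\]
for some $q$ and some $\nu_1,\nu_2\in N$. So $q=D_y\nu_1+\nu_3$ and $D_xq=D_y\nu_2+\nu_4$ with $\nu_3,\nu_4\in N$. Eliminate $q$ and apply Lemma~\ref{lem:indep} to $xy,y,x,1$. All $\nu_i$ vanish, so $h=0$.

Thus $H_{ab}=VD_x^aD_y^bC$ with $C$ invertible, and the matrix in step 5 is $C^{-1}D_xC$. Its eigenvalues are distinct, and $z_l$ is proportional to $C^{-1}\delta_l$. The solution in step 6 is unique because $\dim\cF=\dim\cG=r$.
\end{proof}

\subsection{Efficient Recovery}

\begin{theorem}\label{thm:alg}
Let $n\le r\le6n/5$. Algorithm~\ref{alg} recovers a generic rank $r$ tensor and its decomposition from the design $(2,0,2)$.
\end{theorem}
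\begin{proof}
The hypothesis says $r\ge6s$. By Lemmas~\ref{lem:transfer} and \ref{lem:spans}, it suffices to verify step 3 in the relaxed model. Define
\[
a(p)=V^TM_xp-D_xV^Tp\in\ker U,\qquad b(p)=V^TM_yp-D_yV^Tp\in\ker W .
\]
As $A_0$ is invertible, $\ker U$ meets $\operatorname{im}V^T=N^\perp$ trivially. So $a(p)=0$ exactly when $D_xV^Tp\in N^\perp$, and likewise for $b$. It follows that $\cF^\perp=\{(M_xp,-p):p\in\ker a\}$. Hence $\dim\ker a=2n-r=r-2s$.

Expanding the definitions gives
\[
V^T(M_xM_y-M_yM_x)p=a(M_yp)-D_ya(p)-b(M_xp)+D_xb(p).
\]
By \eqref{eq:direct}, $p\in\cK$ exactly when all four terms vanish. Therefore $\cK+M_y\cK\subseteq\ker a$, and
\[
Z:=V^T\cK=(N+D_xN+D_yN+D_xD_yN)^\perp,\qquad V^TM_y\cK=D_yZ .
\]
Lemma~\ref{lem:indep} gives $\dim Z=r-4s$. Applied to $1,x,y,xy,y^2,xy^2$, it gives $\dim(Z\cap D_y^{-1}Z)=r-6s$. Thus
\[
\dim(\cK+M_y\cK)=2(r-4s)-(r-6s)=r-2s,
\]
and $\cK+M_y\cK=\ker a$. The argument for $\cG$ is symmetric.
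\end{proof}

\subsection{The Exact Threshold}

\begin{lemma}\label{lem:finite}
Let $3r\le4n-2$. In the relaxed model, the differential of \eqref{eq:data} generically kills only the $r$ scaling directions. This remains true if $W$ has only $n-1$ rows.
\end{lemma}
\begin{proof}
One example suffices. Keep $V,x,y$ generic, and split the columns into pairs and at most one singleton. For a pair $\{l,l'\}$, give one of $U,W$ the rows $\delta_l^T,\delta_{l'}^T$ and the other the row $(\delta_l+\delta_{l'})^T$. Alternate the roles, giving $U$ two rows first. For a singleton $\{l\}$, give both matrices the row $\delta_l^T$. This uses $\lceil3r/2\rceil\le2n-1$ rows, at most $n$ in $U$ and at most $n-1$ in $W$. Set the other rows to zero.

For a direction in the kernel, put
\[
f_l=(\dot v_l,\ x_l\dot v_l+\dot x_lv_l),\qquad g_l=(\dot v_l,\ y_l\dot v_l+\dot y_lv_l).
\]
Each row $\mu$ of $U$ gives $\sum_l\mu_lf_l\in\cF$, and each row $\mu$ of $W$ gives $\sum_l\mu_lg_l\in\cG$. For a pair, say $\{1,2\}$, we may assume by symmetry that $f_1,f_2\in\cF$ and $g_1+g_2\in\cG$. Write $f_l=(Vq_l,VD_xq_l)$ and $g_1+g_2=(Vq,VD_yq)$. The following vectors then lie in $N$:
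\begin{gather*}
\nu_l=(D_x-x_lI)q_l-\dot x_l\delta_l\quad(l=1,2),\qquad \nu_3=q-q_1-q_2,\\
\nu_4=D_yq-y_1q_1-y_2q_2-\dot y_1\delta_1-\dot y_2\delta_2 .
\end{gather*}
For $t\ge3$ they satisfy
\[
\nu_4(t)=y_t\nu_3(t)+\frac{y_t-y_1}{x_t-x_1}\,\nu_1(t)+\frac{y_t-y_2}{x_t-x_2}\,\nu_2(t).
\]
The hypothesis says $r-2\ge4s$, so all four vanish by Lemma~\ref{lem:indep}. From $\nu_l=0$ we get $\dot x_l=0$ and $q_l\in\C\delta_l$, so $\dot v_l\in\C v_l$. From $\nu_3=\nu_4=0$ we get $\dot y_1=\dot y_2=0$. A singleton is handled by omitting the terms with index 2.

After subtracting a scaling direction, $\dot V=0$. Then $\dot U=\dot W=0$, because $\dim\cF=\dim\cG=r$.
\end{proof}

\begin{theorem}\label{thm:four}
$R_n(2,0,2)=\lfloor(4n-2)/3\rfloor$ for every $n\ge2$.
\end{theorem}
\begin{proof}
If $3r\ge4n-1$, then $r(3n-2)>4n^2-4n=|\Omega|$, and Lemma~\ref{lem:count} applies.

Now let $r=\lfloor(4n-2)/3\rfloor\ge n$. Every rank one tensor contributes to \eqref{eq:data} an element of the irreducible cone
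\[
\mathcal Y=\{(u\otimes\xi,\ w\otimes\eta)\otimes v:\ \xi,\eta\in\C^2\}.
\]
The terms of the relaxed model, with $\xi=(1,x_l)$ and $\eta=(1,y_l)$, are dense in $\mathcal Y$. By Lemma~\ref{lem:transfer}, it suffices to show that generic relaxed data are a sum of $r$ elements of $\mathcal Y$ in only one way. The sum map on $\mathcal Y^r$ is generically finite by Lemma~\ref{lem:finite}. So all solutions are generic points of the relaxed model.

Hold back the last row $\omega$ of $W$. By Lemma~\ref{lem:finite}, the remaining data have finitely many solutions with all $v_l\ne0$, up to scaling. They give finitely many candidates $\cG'$ for $\cG$, each of dimension at most $r$ and independent of $\omega$. The withheld data $(V\omega,VD_y\omega)$ form a generic vector of $\cG$, which lies in no candidate $\cG'\ne\cG$. Hence all solutions of the full problem have the same $\cG$. By symmetry they have the same $\cF$, and by Lemma~\ref{lem:spans} they coincide.
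\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item For $n>4$, the other divisions of four contractions give $R_n(0,0,4)=0$ and $R_n(0,1,3)=R_n(1,1,2)=n$, by Lemma~\ref{lem:count} and the proof of Theorem~\ref{thm:exc}. The design of \cite{SRT} is thus the only one, up to permutation, that passes rank $n$.
\item Algorithm~\ref{alg} does not need to be told the rank.
\end{enumerate}
\end{remarks}

\section{Extension to General Designs}\label{sec:general}

Call a nonzero design \emph{balanced} if every $k_i\le2m/3$. We index its contractions by $e$. The \emph{ends} of a contraction in mode $h$ are the two other modes.

\subsection{Independent Blocks}

\begin{definition}
A \emph{block} of type $(n_1,n_2,n_3;r)$ consists of matrices $U_i\in\C^{n_i\times r}$ and a diagonal $r\times r$ matrix $D_e$ for each contraction. Blocks $(U_i,D_e)$ and $(U_i',D_e')$ are \emph{independent} if the system
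\begin{equation}\label{eq:pair}
P_iD'_e(U_j')^T+U_iD_eQ_j^T=0\qquad\text{for all $e$ and both orders $(i,j)$ of its ends}
\end{equation}
forces all $P_i\in\C^{n_i\times r'}$ and $Q_j\in\C^{n_j'\times r}$ to vanish. A design is \emph{good} if it has two independent blocks of type $(6,6,6;2m)$.
\end{definition}

Independence is symmetric, and one independent pair makes generic pairs of the same types independent. We use two rules. In each, \eqref{eq:pair} splits into two separate systems.
\begin{enumerate}
\item[(a)] A block independent of two blocks is independent of their block diagonal sum.
\item[(b)] A sum of two good designs is good. Place the matrices $U_i$ of the two designs side by side, extend each $D_e$ by zero on the columns of the other design, and do the same for the primed blocks.
\end{enumerate}

\begin{lemma}\label{lem:base}
The designs $(0,1,2)$, $(0,2,2)$, $(0,2,3)$, $(1,1,3)$, $(1,2,2)$ and $(1,3,3)$ are good.
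\end{lemma}
\begin{proof}
Let $\zeta$ be a primitive $m$-th root of unity. Take the following subsets of $\mathbb Z/m$, written as strings of digits.
\[
\begin{array}{c|ccc|ccc|ccc}
k&K_1&K_2&K_3&I_1&I_2&I_3&J_1&J_2&J_3\\ \hline
(0,1,2)&\emptyset&0&12&012&\emptyset&\emptyset&\emptyset&012&012\\
(0,2,2)&\emptyset&01&01&012&\emptyset&\emptyset&\emptyset&012&023\\
(0,2,3)&\emptyset&14&023&014&\emptyset&\emptyset&\emptyset&023&023\\
(1,1,3)&0&0&023&012&034&134&013&024&134\\
(1,2,2)&0&14&14&014&023&014&023&01234&0\\
(1,3,3)&0&025&016&025&025&034&025&123456&\emptyset
\end{array}
\]
Assign the elements $\sigma_e$ of $K_h$ to the contractions $e$ in mode $h$. With columns $l\in\mathbb Z/m$ and generic scalars $\lambda_e$, put
\[
U_i=(\zeta^{xl})_{x\in I_i,\,l},\qquad U_j'=(\zeta^{-yl})_{y\in J_j,\,l},\qquad D_e=\operatorname{diag}(\zeta^{\sigma_el}),\qquad D_e'=-\lambda_eD_e .
\]
We show that these blocks are independent. For $f\in\mathbb Z/m$, $x\in I_i$ and $z\in f+J_j$, take as new unknowns the Fourier coefficients
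\[
p^f_{i,x}=\sum_lP_i(x,l)\,\zeta^{(f-x)l},\qquad q^f_{j,z}=\sum_lQ_j(z-f,l)\,\zeta^{zl}.
\]
Entry $(x,y)$ of \eqref{eq:pair} reads $q^f_{j,z}=\lambda_e\,p^f_{i,x}$, where $z=x+\sigma_e$ and $f=z-y$.

For each $f$, view the unknowns as vertices of a graph and these equations as edges labelled by $e$. Call a cycle \emph{twisted} if some label occurs a different number of times on its odd-numbered and its even-numbered edges. Going around such a cycle multiplies an unknown by a nonconstant monomial in the $\lambda_e^{\pm1}$, so its whole component vanishes. It is enough to find a twisted cycle in every component.

Write $a_x,b_x,c_x$ for $p^f_{1,x},p^f_{2,x},p^f_{3,x}$ and $A_z,B_z,C_z$ for $q^f_{1,z},q^f_{2,z},q^f_{3,z}$. The neighbours of a capital vertex do not depend on $f$; only its presence, $z\in f+J_j$, does. Below we list the neighbours for $z=0,1,\dots$, separated by bars, and then one twisted cycle per component. Each graph is connected unless two cycles are listed. When all the sets are closed under negation, $f$ and $-f$ give isomorphic graphs and we list only one of them.

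\begin{itemize}\raggedright
\item $(0,1,2)$. \ $B$: $a_1a_2\mid a_0a_2\mid a_0a_1$. \ $C$: $a_0\mid a_1\mid a_2$.\\
All $f$: $a_0B_1a_2B_0a_1B_2$.

\item $(0,2,2)$. \ $B$ and $C$: $a_0\mid a_0a_1\mid a_1a_2\mid a_2$.\\
$f=0,2$: $a_1B_2a_2C_2$. \quad $f=1,3$: $a_0B_1a_1C_1$.

\item $(0,2,3)$. \ $B$: $a_0\mid a_1a_4\mid a_0a_4\mid a_0a_1\mid a_1a_4$. \ $C$: $a_1a_4\mid a_0\mid a_1\mid a_4\mid a_0$.\\
$f=0$: $a_1C_0a_4B_2a_0B_3$. \quad $f=1$: $a_1B_1a_4B_4$. \quad $f=2$: $a_1C_0a_4B_4$.

\item $(1,1,3)$. \ $A$: $b_0b_3\mid b_3b_4c_1\mid b_0b_4\mid b_0b_3c_3\mid b_4c_4$.\\
$B$: $a_0a_2\mid a_1c_1\mid a_0a_2\mid a_0a_1c_3\mid a_1a_2c_4$. \ $C$: $a_0b_0\mid a_1\mid a_2\mid b_3\mid b_4$.\\
$f=0$: $a_0B_0a_2B_2$ and $b_0A_0b_3A_3$. \quad $f=1$: $a_0B_3a_1B_1c_1A_1b_4A_2b_0C_0$.\\
$f=2$: $b_0A_0b_3A_3$. \quad $f=3$: $a_0B_0a_2B_2$. \quad $f=4$: $a_0B_3a_1B_4c_4A_4b_4A_2b_0C_0$.

\item $(1,2,2)$. \ $A$: $c_1c_4\mid b_0b_2c_0\mid b_3c_1\mid b_2c_4\mid b_0b_3c_0$.\\
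$B$: $a_1a_4c_0\mid a_0c_1\mid a_1\mid a_4\mid a_0c_4$. \ $C$: $a_1a_4b_0\mid a_0\mid a_1b_2\mid a_4b_3\mid a_0$.\\
$f=0$: $a_1B_0a_4C_0$ and $a_0B_1c_1A_0c_4B_4$. \quad $f=1$: $b_0A_1c_0A_4$. \quad $f=2$: $a_0B_1c_1A_0c_4B_4$.

\item $(1,3,3)$. \ $A$: $b_0c_0\mid b_0b_2c_3\mid b_2c_0c_4\mid b_2c_3\mid b_5c_4\mid b_5c_0c_3\mid b_0b_5c_4$.\\
$B$: $a_0c_0\mid a_0a_2\mid a_2\mid a_2c_3\mid a_5c_4\mid a_5\mid a_0a_5$.\\
$f=0$: $c_0A_2c_4B_4a_5B_6a_0B_1a_2B_3c_3A_5$.\\
$f=1,3$: $b_2A_1c_3A_3$. \quad $f=2$: $c_0A_2c_4B_4a_5B_6a_0B_0$.
\end{itemize}

If $k_1=0$, the system \eqref{eq:pair} for two blocks of type $(3,3,3;m)$ splits into a system in $P_1,Q_2,Q_3$ and the same system with the blocks exchanged. We have just shown that the former generically has only the zero solution. So in all six cases, generic blocks of types $(3,3,3;m)$ and $(3,p,6-p;m)$ are independent, where $p=|J_2|$.

Whenever $p\ne3$ we have $k_2=k_3$, so the same holds with second type $(3,6-p,p;m)$. By rule (a), a generic block of type $(3,3,3;m)$ is independent of a block of type $(6,6,6;2m)$. Applying (a) to two copies of the first block finishes the proof.
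\end{proof}

\begin{lemma}\label{lem:good}
Every balanced design that is not exceptional is good.
\end{lemma}
\begin{proof}
Sort the design and induct on $m$. The balanced designs with $m\le5$ are the three exceptional ones and the first five of Lemma~\ref{lem:base}. For $m\ge6$, let $k'=k-(0,1,2)$. It is balanced, because $k_1\le m/3$, $k_2-1\le m/2-1$ and $k_3-2$ are all at most $2m/3-2$. If $k'$ is not exceptional, apply rule (b). Otherwise $k$ is $(1,3,3)$ or one of
\[
(1,2,3)=(1,0,2)+(0,2,1),\quad(1,2,4)=(1,0,2)+(0,2,2),\quad(2,2,3)=(2,0,1)+(0,2,2).\qedhere
\]
\end{proof}

\subsection{Assembling the Blocks}

\begin{lemma}\label{lem:rigid}
Let $k$ be balanced and not exceptional. If $t\ge1$ and $n\ge6t+3m$, then rank $2mt$ is rigid.
\end{lemma}
\begin{proof}
Sort the design, and split the columns into $t$ groups of $2m$. In $U_i$, call the first $k_i$ rows \emph{weight rows}; they supply the matrices $D_e$. Give each group six \emph{private rows} of $U_i$, which vanish outside its columns. At least $2m$ rows remain. Take all entries not required to vanish to be generic. Let $(\dot U,\dot V,\dot W)$ lie in the kernel of the differential.

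\emph{Step 1: the groups decouple.} Take groups $g\ne g'$. Consider the entries of slice $e$ with a private index of $g$ in mode $i$ and a private index of $g'$ in mode $j$. The term containing $\dot D_e$ vanishes there, since the two rows have disjoint supports. What remains is \eqref{eq:pair}. Here $P_i$ is the part of $\dot U_i$ in the private rows of $g$ and the columns of $g'$, and $Q_j$ is defined with the groups exchanged. By Lemma~\ref{lem:good} these vanish. So the derivative of any entry with a private index of $g$ involves only the columns of $g$.

\emph{Step 2: within a group.} Fix $g$. For $l\in g$, let $v_l^\bullet\in\C^{k_2}$ be the weight part of $v_l$, and $v_l^\circ\in\C^6$ its part in the private rows of $g$. Use the same notation for $u_l,w_l$, and put
\[
\phi_l=(v_l^\circ\otimes w_l^\bullet,\ v_l^\bullet\otimes w_l^\circ).
\]
The mode-1 fibers through these positions are fully observed, so
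\begin{equation}\label{eq:fiber}
\sum_{l\in g}\bigl(\dot u_l\otimes\phi_l+u_l\otimes\dot\phi_l\bigr)=0 .
\end{equation}
The $u_l$ with $l\in g$ are independent, thanks to the $2m$ remaining rows. Hence $\dot\phi_l=\sum_{j\in g}c_j\phi_j$ for some scalars $c_j$ depending on $l$. We claim that $c_j=0$ for $j\neq l$.

The $\phi_j$ are generic points of the variety of pairs of rank one matrices, which has codimension $5(k_2+k_3-2)$. The vector $\dot\phi_l$ lies in its tangent space at $\phi_l$. So Lemma~\ref{lem:gp} proves the claim if $5(k_2+k_3-2)\ge2m-1$, that is, if $3m\ge5k_1+9$. Among balanced designs that are not exceptional, this fails only for $(2,2,2)$.

For $(2,2,2)$, choose coordinates with $v_l^\bullet=w_l^\bullet=(1,0)$. Write $v_j^\bullet=(\beta_j,\beta_j')$ and $w_j^\bullet=(\gamma_j,\gamma_j')$. Let $\bar v_j,\bar w_j\in\C^5$ be the classes of $v_j^\circ$ modulo $v_l^\circ$ and of $w_j^\circ$ modulo $w_l^\circ$. Let $\theta$ be the class of $\dot w_l^\circ$. Then
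\[
\sum_{j\ne l}c_j(\gamma_j'\bar v_j,\ \beta_j'\bar w_j)=0,\qquad \theta=\sum_{j\ne l}c_j\beta_j\bar w_j .
\]
The first equation is a relation among eleven generic vectors of $\C^{10}$. So $(c_j)_{j\ne l}=\kappa c^0$, where $c^0$ has no zero entry and does not depend on the $\beta_j$. The same argument with mode-2 fibers confines $\theta$ to a line determined by $U$ and $W$ alone. For generic $\beta_j$ the vector $\sum c_j^0\beta_j\bar w_j$ is off that line. Hence $\kappa=0$, as claimed.

\emph{Step 3: conclusion.} Since $\dot\phi_l\in\C\phi_l$, we have $\dot v_l^\circ\in\C v_l^\circ$ and $\dot w_l^\bullet\in\C w_l^\bullet$. Subtract a trivial direction to make both zero for all $l$. Then $\dot\phi_l=0$. The $\phi_l$ are independent by Lemma~\ref{lem:gp}, so \eqref{eq:fiber} gives $\dot u_l=0$.

The mode-3 slices now give $\sum_{l\in g}(u_l^\circ\otimes w_l^\bullet)\otimes\dot v_l=0$. As $6k_3\ge2m$, the vectors in parentheses are independent, so $\dot v_l=0$. Finally, the slices in modes 1 and 2 give $\sum_{l\in g}(u_l^\bullet\otimes v_l^\circ,\ u_l^\circ\otimes v_l^\bullet)\otimes\dot w_l=0$. As $6(k_1+k_2)\ge2m$, we get $\dot w_l=0$.
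\end{proof}

\begin{theorem}\label{thm:all}
Let $k_1\le k_2\le k_3<n$, and let $k$ be different from $(0,1,1)$, $(1,1,1)$ and $(1,1,2)$. With $\rho=\min\{m/3,\,k_1+k_2\}$,
\[
\rho\,(n-3m-6)\le R_n(k)\le\rho\,n .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:count} gives $R_n(k)\le(k_1+k_2)n$, which also settles the case $k_2=0$. Otherwise, $k_3$ and $k_1+k_2$ are positive and not both 1, so $k_3(k_1+k_2)\ge2m/3$. Then
\[
|\Omega|=mn^2-k_3(k_1+k_2)n-k_1k_2(n-k_3)\le\frac{mn}{3}(3n-2),
\]
and Lemma~\ref{lem:count} gives $R_n(k)\le mn/3$.

For the lower bound, discard mode-3 contractions if necessary until $k_3\le2(k_1+k_2)$. This preserves $\rho$ and leaves a balanced design that is not exceptional, with $\rho=m/3\ge1$. We may assume $n>3m+6$. Put $t=\lfloor(n-3m)/6\rfloor$. Lemmas~\ref{lem:rigid} and \ref{lem:mm} give
\[
R_n(k)\ge2mt-1\ge\rho(n-3m-5)-1\ge\rho(n-3m-6).\qedhere
\]
\end{proof}

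\begin{remarks}\leavevmode
\begin{enumerate}
\item Once $m\ge5$, the division among the modes is irrelevant to first order, provided no mode receives more than two thirds of the contractions. Each contraction is then worth $n/3$ rank one terms.
\item For such designs with $m=o(n)$, the number of observed entries at the threshold is $1+O(m/n)$ times the number $r(3n-2)$ of degrees of freedom. Whole contractions are thus asymptotically as informative as arbitrary linear measurements.
\end{enumerate}
\end{remarks}

\section{Conclusion and Future Directions}\label{sec:concl}

We determined the rank that can be recovered from any design of contractions up to $O(m^2)$, and exactly for four contractions. Three questions remain.
\begin{enumerate}
\item \textbf{Computation:} Between $6n/5$ and $(4n-2)/3$, four contractions determine the tensor, but we have no efficient algorithm. Theorem~\ref{thm:all} is likewise a uniqueness statement only.
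\item \textbf{Noise:} Our results concern exact data and generic factors, and give no bound on conditioning.
\item \textbf{Other formats:} For tensors of higher order, a design of matrix contractions is a multigraph on the modes. Which multigraphs are exceptional, and what changes for unequal dimensions?
\end{enumerate}

\end{document}
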